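# Informativity for Static Synchronization: Any Finite Pattern of Eigenratios Occurs on Two-Eigenvalue Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Camlibel characterized when noiseless input-state data yield a common static gain that synchronizes identical discrete-time LTI systems. Their test has one stability condition for each distinct nonzero Laplacian eigenvalue, whereas standard designs use only the eigenratio. We show that the test has no comparable simplification. For any finite list of eigenratios, we construct a controllable two-input system whose data are informative for all two-eigenvalue networks with a listed ratio. Up to an arbitrarily small tolerance, the only other real positive spectra for which they are informative are single points. In particular, the stars on which a system can be synchronized may form any finite set, although the gain is redesigned for each star. For any one spectrum with $\ell\ge2$ elements, we also construct data that single it out, up to scaling and tolerance, among spectra with at least $\ell$ separated elements. Hence no eigenvalue can be omitted from the test. An explicit single-input example is included.

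## 1. Introduction

A basic question about network systems is which topologies allow a given system to be synchronized. The usual answer involves the *eigenratio*, the quotient of the largest and smallest nonzero Laplacian eigenvalues. Consider controllable single-input systems with no eigenvalue in the open unit disc. For these, You and Xie (2011) proved that synchronizability on a connected undirected graph is equivalent to an upper bound on the eigenratio. The gain-margin and Riccati designs of Gu et al. (2012) and Hengster-Movric et al. (2013) also become easier as this ratio decreases.

Recently, Li and Camlibel (2025) treated the problem without a model, in the informativity framework of van Waarde et al. (2020). Their Theorem 6 is exact for a given network. It asks for $\ell$ coupled right inverses of the state data matrix, one for each distinct eigenvalue. Their model-based Riccati design, Proposition 4, uses only the two extreme eigenvalues. This raises two questions. Can the exact test be reduced to a few eigenvalues? Do data that are informative for one network remain informative for a network with a smaller eigenratio?

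Irregular dependence on the topology is known in other settings. For a *fixed* gain, the set of admissible eigenvalues can be disconnected (Duan et al., 2009). Tuna (2009) gave obstructions to using one gain for a whole class of networks, and Xia and Scardovi (2016) studied synchronizability by output feedback. These results do not exclude that a newly designed state feedback always succeeds after the eigenratio has been reduced.

In this paper, both questions are answered negatively, with obstructions that apply to every static gain. On networks with two distinct nonzero eigenvalues, any finite pattern of feasible and infeasible eigenratios occurs for a two-input system (Theorem 7). For instance, some system can be synchronized on the star with $p\ge3$ nodes exactly when $p$ is a prime below $1000$. For general $\ell$, we can prescribe one spectrum (Theorem 8), and this shows that all $\ell$ stability conditions are needed. To our knowledge, such prescription results have not appeared before.

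The proofs use the classical translation of stabilization problems into interpolation by zero-free functions (Youla et al., 1974; Blondel, 1994; Eremenko, 2012). Taking logarithms in such problems introduces integer parameters, as in Ganesh and Pearson (1986). We place the interpolation points so that these integers describe a chosen lattice. The bound on the closed-loop degree then admits only the zero vector and the generators of this lattice, up to sign.

Section 2 gives the model-based preliminaries. Section 3 states and proves the results on data. Section 4 contains the example, and Section 5 discusses what remains open.

### Notation

The open unit disc is $\mathbb D$ and the imaginary unit is $\mathrm i$. A matrix is *Schur* if its eigenvalues lie in $\mathbb D$. Holomorphic functions on $\mathbb D$ carry the topology of locally uniform convergence, and are called *real* if their Taylor coefficients are real. If $f$ has no zeros in $\mathbb D$ and $f(0)=1$, then $\log f$ denotes the branch vanishing at $0$.

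## 2. Synchronizability for network systems

We consider $p$ systems with $n$ states and $m$ inputs, coupled through $C=(c_{ij})$:
$$
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=K\sum_{j=1}^p c_{ij}x_j(k).
$$

**Assumption 1.** The all-ones vector is an eigenvector of $C$ for a simple real eigenvalue $\mu$. The remaining eigenvalues are real and positive.

We call the set $\Gamma$ of remaining eigenvalues the *spectrum* of the network. All state differences tend to zero, for every initial state, if and only if $A+\gamma BK$ is Schur for all $\gamma\in\Gamma$ (Li and Camlibel, 2025, Prop. 3). From now on, a spectrum is any finite nonempty subset of $(0,\infty)$.

**Definition 2.** The system $(A,B)$ is *synchronizable for* $\Gamma$ if some real $K$ makes $A+\gamma BK$ Schur for all $\gamma\in\Gamma$.

This property passes to subsets, to positive multiples, and to spectra contained in a sufficiently small neighborhood of $\Gamma$. Any attempt to prescribe the feasible spectra must allow for these three operations.

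**Definition 3.** A spectrum $\Gamma$ is *$\varepsilon$-covered* by a spectrum $\Lambda$ if there is $t>0$ such that every $\gamma\in\Gamma$ satisfies $|t\gamma-\lambda|\le\varepsilon\lambda$ for some $\lambda\in\Lambda$.

We work with the polynomial
$$
F_K(w,\lambda)=\det\big(I-w(A+\lambda BK)\big).
$$
The matrix $A+\lambda BK$ is Schur exactly when $F_K(\cdot,\lambda)$ has no zeros in $\overline{\mathbb D}$. In that case,
$$
\log F_K(w,\lambda)=-\sum_{j\ge1}\operatorname{tr}\big((A+\lambda BK)^j\big)\frac{w^j}{j},\tag{1}
$$
and each trace has modulus at most $n$.

Our systems consist of $m$ decoupled channels. Given real polynomials $a_j(w)=1+a_{j1}w+\dots+a_{jd_j}w^{d_j}$, with $d_j\ge1$ and possibly $a_{jd_j}=0$, let
$$
y_j(k+1)+\sum_{l=1}^{d_j}a_{jl}\,y_j(k+1-l)=u_j(k),\qquad j=1,\dots,m.\tag{2}
$$
The state consists of $y_j(k),\dots,y_j(k-d_j+1)$ for all $j$. Thus $n=\sum_jd_j$, and the system is controllable.

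**Proposition 4.** For the system (2), gains $K$ correspond bijectively to real $m\times m$ polynomial matrices $K(w)$ whose $j$th column has degree less than $d_j$. Zero rows correspond to zero rows, and
$$
F_K(w,\lambda)=\det\big(\operatorname{diag}(a_1(w),\dots,a_m(w))-\lambda wK(w)\big).\tag{3}
$$

*Proof.* Let $\Pi(w)$ be block diagonal with blocks $(1,w,\dots,w^{d_j-1})^\top$, and put $K(w)=K\Pi(w)$. We have
$$
(I-wA)\Pi(w)=B\operatorname{diag}(a_j),\qquad \det(I-wA)=\prod_ja_j .
$$
Substituting these into $F_K=\det(I-wA)\det(I-\lambda wK(I-wA)^{-1}B)$ gives (3). ∎

## 3. Data-driven synchronization on prescribed networks

Data of length $T$ from one system consist of
$$
U_-=[u(0)\ \cdots\ u(T-1)],\quad X_-=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)].
$$
We write $W=\begin{bmatrix}X_-\\U_-\end{bmatrix}$ and use the informativity notion of Li and Camlibel (2025).

**Definition 5.** The data are *informative for* $\Gamma$ if one gain $K$ makes $A+\gamma BK$ Schur for all $\gamma\in\Gamma$ and all $(A,B)$ with $X_+=AX_-+BU_-$.

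**Proposition 6.**

(a) If $|\Gamma|\ge2$ and $K$ is as in Definition 5, then $\operatorname{rank}K\le\operatorname{rank}W-n$.

(b) The system (2) generates data of length $n+m$ that are informative for every spectrum for which it is synchronizable.

(c) If $a_m=1$, then these data without their first sample are informative for every spectrum that is synchronized by a gain with zero last row.

*Proof.* (a) Lemma 7 of Li and Camlibel (2025) states that $\operatorname{im}\begin{bmatrix}I\\\gamma K\end{bmatrix}\subseteq\operatorname{im}W$ for all $\gamma\in\Gamma$. Two different values of $\gamma$ give $\mathbb R^n\times\operatorname{im}K\subseteq\operatorname{im}W$.

(b) The vector $(x(k),u(k))$ is an invertible linear function of the window $(y_j(k+1),\dots,y_j(k-d_j+1))_j$, and the input can produce any signal $y$. Start from rest and give each $y_j$ one unit pulse. The pulse of $y_m$ occurs at time $1$, and that of $y_{j-1}$ occurs $d_j+1$ steps after that of $y_j$. For $0\le k<n+m$, the windows run through the standard basis. Hence $W$ is invertible, and the data determine $(A,B)$.

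(c) Here $u_m(k)=y_m(k+1)=0$ for $k\ge1$. The remaining columns of $W$ therefore span $\{(x,u):u_m=0\}$. If the last row of $K$ is zero, then $A+\gamma BK$ is the same for all systems consistent with the data. ∎

We can now state the main results.

**Theorem 7.** Let $\kappa_1,\dots,\kappa_\nu>1$ be distinct, with $\nu\ge1$, and let $\varepsilon>0$. There is a controllable two-input system, of some order $n$, with the following properties.

(a) It generates data of length $n+2$ that are informative for each spectrum $\{1,\kappa_j\}$.

(b) Every spectrum for which it is synchronizable is $\varepsilon$-covered by some $\{1,\kappa_j\}$. In particular, this holds for every spectrum for which any of its data are informative.

**Theorem 8.** Let $\Lambda$ be a spectrum with $\ell\ge2$ elements, let $\varepsilon>0$, and let $m\in\{\ell-1,\ell\}$. There is a controllable $m$-input system, of some order $n$, with the following properties.

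(a) It generates data of length $n+\ell-1$ that are informative for $\Lambda$ and for every spectrum with fewer than $\ell$ elements.

(b) If any of its data with $\operatorname{rank}W\le n+\ell-1$ are informative for $\Gamma$, then $\Gamma$ is $\varepsilon$-covered by $\Lambda$ or by a spectrum with fewer than $\ell$ elements.

(c) If $m=\ell$, one additional sample makes the data in (a) informative for every spectrum with $\ell$ elements.

For $m=\ell-1$, the rank condition in (b) always holds, so the obstruction lies in the system. For $m=\ell$, part (c) shows that the obstruction for $\ell$-element spectra lies in the data.

**Corollary 9.**

(a) Given finitely many two-element spectra with distinct eigenratios, and any subfamily of them, there are data from a two-input system that are informative for exactly that subfamily.

(b) For every finite set $\mathcal P$ of integers $p\ge3$, some two-input system is synchronizable for the Laplacian of the star with $p\ge3$ nodes if and only if $p\in\mathcal P$.

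(c) For every spectrum $\Gamma$ with $|\Gamma|\ge2$, there are data that are informative for every nonempty proper subset of $\Gamma$, but not for $\Gamma$.

*Proof.* If $\Gamma$ is not contained in a multiple of $\Lambda$, then it is not $\varepsilon$-covered by $\Lambda$ for small $\varepsilon$. Thus (a) follows from Theorem 7. The star has spectrum $\{1,p\}$, and one small $\varepsilon$ excludes all integers $p\ge3$ outside $\mathcal P$, which gives (b). If the subfamily or $\mathcal P$ is empty, we prescribe one ratio that does not occur in the family. For (c), apply Theorem 8 to a spectrum $\Lambda$ with $|\Lambda|=|\Gamma|$ that is not a multiple of $\Gamma$. ∎

The proof of Theorem 7 rests on two lemmas. Let $\mathcal G$ be the set of functions
$$
G(w)=\int\log(1-\alpha w)\,d\sigma(\alpha),\tag{4}
$$
where $\sigma$ is a probability measure on $\overline{\mathbb D}$ that is invariant under conjugation. By weak compactness of these measures, $\mathcal G$ is compact. It contains $\frac1n\log F_K(\cdot,\gamma)$ whenever $A+\gamma BK$ is Schur.

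**Lemma 10.** Let $\rho_1,\dots,\rho_\nu\in(0,1)$ be distinct, and put
$$
\psi_j(w)=\frac12\log\frac{1+2\rho_jw+w^2}{1-2\rho_jw+w^2}.
$$
These functions are linearly independent. If $G,H\in\mathcal G$ and $H-G\in\sum_j\mathbb Z\psi_j$, then $(G'(0),H'(0))$ belongs to
$$
E=\{(x,x):x\in\mathbb R\}\cup\{\pm(-\rho_j,\rho_j):1\le j\le\nu\}.
$$

*Proof.* For any finite signed measure $\sigma$ in (4) and $|\zeta|=1$, dominated convergence gives
$$
\sigma(\{\zeta\})=-\lim_{r\uparrow1}(1-r)\,(r/\zeta)\,G'(r/\zeta).
$$
Hence a function of the form (4) determines the atoms of its measure on the unit circle. The function $\psi_j$ has atoms $1/2$ at the two points with real part $-\rho_j$, and atoms $-1/2$ at the two points with real part $\rho_j$. All these points are distinct, which proves independence.

Let $H-G=\sum_jn_j\psi_j$ with integers $n_j$. The positive atoms of the difference have total mass $\sum_j|n_j|$ and are dominated by the measure of $H$. The negative atoms, taken in absolute value, have the same mass and are dominated by the measure of $G$. Thus $\sum_j|n_j|\le1$.

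If the sum is zero, then $G=H$. Otherwise, these atoms exhaust both probability measures, and $(G'(0),H'(0))=\pm(-\rho_j,\rho_j)$ for some $j$. ∎

The second lemma approximates an arbitrary lattice condition on derivatives by integrality conditions at separate points. Fix $L\ge1$. For $\psi$ holomorphic on $\mathbb D$, write $\varphi(y)=\psi'(\mathrm iy)$ and
$$
J\psi=\big(\varphi^{(l)}(\tfrac12)\big)_{l=0}^{L-1}\in\mathbb C^L .
$$
A *sampler* is a linear map
$$
S\psi=U\big(t_l\,\psi'(\mathrm iy_l)\big)_{l=0}^{L-1},\tag{5}
$$
where $U$ is an integer matrix with determinant $\pm1$, the $t_l$ are nonzero reals, and the $y_l$ are distinct points of $(0,3/4)$. Both $J\psi$ and $S\psi$ are real when $\psi$ is real and odd.

**Lemma 11.** For every invertible $M\in\mathbb R^{L\times L}$, the map $MJ$ is a limit of samplers in the operator norm induced by $\sup_{|w|\le3/4}|\psi(w)|$.

*Proof.* By density, we may assume that $M$ is rational. Invertible integer row operations make $M$ lower triangular, and they can be absorbed into $U$. So let $M$ be lower triangular.

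Take $y_l=\frac12+l/q$ and let $q\to\infty$. Let $\delta_j$ be $q^j$ times the $j$th forward difference of $\varphi$ at $\frac12$ with step $1/q$. As functionals of $\psi$, we have $\delta_j\to\varphi^{(j)}(\frac12)$ in norm, and
$$
\varphi(y_l)=\sum_{j\le l}\binom lj q^{-j}\delta_j.\tag{6}
$$

We inductively construct functionals
$$
S_l=\sum_{j\le l}(M_{lj}+o(1))\,\delta_j,
$$
each equal to $t_l\varphi(y_l)$ plus an integer combination of $S_0,\dots,S_{l-1}$. They are the rows of the required sampler.

Put $\tilde S=\sum_{j\le l}M_{lj}\delta_j$. The matrix expressing $S_0,\dots,S_{l-1},\tilde S$ in terms of $\delta_0,\dots,\delta_l$ is lower triangular and has an invertible limit. Therefore (6) gives
$$
\varphi(y_l)=\sum_{j<l}\alpha_jS_j+\alpha_l\tilde S,\qquad
\alpha_j=\binom lj\frac{q^{-j}}{M_{jj}}\,(1+o(1)).
$$

Start with $t=1/\alpha_l$. For $j=l-1,\dots,0$ in turn, move $t$ by at most $1/|\alpha_j|$ so that $t\alpha_j$ becomes an integer $n_j$. This move changes $t\alpha_{j'}$ by $O(1/q)$ for each $j'>j$. The final value $t_l$ thus satisfies
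$$
t_l\alpha_l=1+O(1/q),\qquad t_l\alpha_j=n_j+O(1/q)\quad(j<l).
$$
In particular $t_l\ne0$, and $S_l=t_l\varphi(y_l)-\sum_{j<l}n_jS_j$ has the required form. ∎

**Proof of Theorem 7.** Choose $\tau>1$ so close to $1$ that
$$
\rho_j:=\tau\,\frac{\kappa_j-1}{\kappa_j+1}<1\quad\text{for all }j.\tag{7}
$$
Then $\kappa_j=(\tau+\rho_j)/(\tau-\rho_j)$. Choose $\eta>0$ with $3\eta\le\varepsilon(\tau-1)$, and with $2\eta$ smaller than all distances between the numbers $0,\rho_1,\dots,\rho_\nu$. Using the maximum norm on $\mathbb R^2$, define
$$
\mathcal B=\big\{H-G:\ G,H\in\mathcal G,\ \operatorname{dist}\big((G'(0),H'(0)),E\big)\ge\eta\big\}.
$$
This set is compact. By Lemma 10, it does not meet $\sum_j\mathbb Z\psi_j$.

*Step 1: a finite-dimensional lattice.* By Lemma 10 and the identity theorem, the real vectors $J\psi_j$ are independent for all $L\ge L_0$, say. We claim that $J\mathcal B$ does not meet $\sum_j\mathbb Z\,J\psi_j$ for some such $L$.

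Otherwise, for every $L\ge L_0$ there are $\psi^L\in\mathcal B$ and integers $n_j^L$ with $J\psi^L=\sum_jn_j^LJ\psi_j$. The first $L_0$ coordinates show that these integers are bounded. Along a subsequence they are constant, and $\psi^L$ converges in $\mathcal B$. All the functions vanish at $0$, so the identity theorem puts the limit in $\sum_j\mathbb Z\psi_j$. This contradiction proves the claim.

Fix such an $L$. Complete $J\psi_1,\dots,J\psi_\nu$ to a basis of $\mathbb R^L$ by an orthogonal basis of their orthogonal complement, with vectors longer than every element of $J\mathcal B$. The resulting basis matrix $V$ satisfies
$$
V^{-1}J\mathcal B\cap\mathbb Z^L=\emptyset .
$$
By compactness, this persists under small changes of $V$.

*Step 2: the sampler.* For a rational $s\in(0,1)$ with $s^2>\max_j\rho_j$, put
$$
P_j(w)=1-\frac{2\rho_j}{s}w+s^2w^2,\qquad
\chi_j(w)=\frac s2\log\frac{P_j(-w)}{P_j(w)} .
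$$
The zeros of $P_j$ have modulus $1/s>1$. The functions $\chi_j$ are real and odd, and $\chi_j\to\psi_j$ as $s\to1$.

Replace the first $\nu$ columns of $V$ by the vectors $J\chi_j$, and call the inverse matrix $M$. We fix $s$ so close to $1$ that $M$ exists and $MJ\mathcal B\cap\mathbb Z^L=\emptyset$. By construction, $MJ\chi_j$ is the $j$th unit vector $e_j$. Put $\theta=(1-s)/8$.

Let $\mathcal R$ be the real span of $w^3,w^5,\dots,w^{2L+1}$. For its elements, $\varphi(y)=y^2R(y^2)$ with $\deg R<L$. Hence $J:\mathcal R\to\mathbb R^L$ is an isomorphism. Lemma 11 now gives a sampler (5) and polynomials $r_j\in\mathcal R$ such that
$$
S\mathcal B\cap\mathbb Z^L=\emptyset,\qquad S(\chi_j+r_j)=e_j,\qquad \max_{|w|\le2}|r_j(w)|<\theta.\tag{8}
$$
Indeed, the first property holds for $S$ near $MJ$, and $r_j=(S|_{\mathcal R})^{-1}(e_j-S\chi_j)$ tends to zero as $S\to MJ$.

*Step 3: the system.* All previous choices are now fixed. Let $n$ be a large integer for which $sn/2$ is an integer. Put
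$$
z_l=\mathrm iy_l,\qquad z_l'=z_l+\frac{2\pi\mathrm i\,t_l}{n},\qquad Z=\{\pm z_l,\pm z_l':0\le l<L\}.
$$
The set $Z$ consists of $4L$ distinct nonzero points of modulus less than $3/4$. The polynomial $a(w)=\prod_{z\in Z}(1-w/z)$ is real and even.

We take the system (2) with $m=2$ and
$$
a_1=(1-\tau nw)\,a,\quad d_1=n-4L,\qquad a_2=a,\quad d_2=4L .
$$
It has order $n$, and $\operatorname{tr}A=-(a_1a_2)'(0)=\tau n$. By Taylor's formula,
$$
n\big(\psi(z_l')-\psi(z_l)\big)=2\pi\mathrm i\,t_l\,\psi'(z_l)+O(1/n),\tag{9}
$$
uniformly for $\psi$ in any compact family.

*Step 4: proof of (b).* Let $K$ be any gain for which $A+\gamma BK$ is Schur for all $\gamma\in\Gamma$. Put $G_\gamma=\frac1n\log F_K(\cdot,\gamma)\in\mathcal G$. Since $a_1$ and $a_2$ both vanish on $Z$, formula (3) gives
$$
F_K(z,\gamma)=\gamma^2z^2\det K(z),\qquad z\in Z .
$$

Let $\gamma,\tilde\gamma\in\Gamma$ and $\psi=G_{\tilde\gamma}-G_\gamma$. Then $e^{n\psi}=(\tilde\gamma/\gamma)^2$ on $Z$, so the left side of (9) lies in $2\pi\mathrm i\mathbb Z$. Consequently,
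$$
\operatorname{dist}(S\psi,\mathbb Z^L)=O(1/n),
$$
with a constant independent of $K$ and $\Gamma$. The compact set $S\mathcal B$ has positive distance from $\mathbb Z^L$, so $\psi\notin\mathcal B$ for large $n$. Writing $x_\gamma=G_\gamma'(0)$, we obtain
$$
\operatorname{dist}\big((x_\gamma,x_{\tilde\gamma}),E\big)<\eta\qquad\text{for all }\gamma,\tilde\gamma\in\Gamma .\tag{10}
$$

By (1), we have $\tau+x_\gamma=\beta\gamma$, where $\beta=-\operatorname{tr}(BK)/n$. Since $|x_\gamma|\le1$, it follows that $\beta\gamma\ge\tau-1>0$. In particular, $x_\gamma$ increases with $\gamma$.

Let $\gamma_0=\min\Gamma$. By (10), each $\gamma\in\Gamma$ satisfies one of two alternatives:

- $|x_\gamma-x_{\gamma_0}|<2\eta$;
- $|x_{\gamma_0}+\rho_j|<\eta$ and $|x_\gamma-\rho_j|<\eta$ for some $j$.

If the second alternative never occurs, all the numbers $\beta\gamma$ are within $2\eta$ of $\beta\gamma_0\ge\tau-1$. Then $\Gamma$ is $\varepsilon$-covered by a single point, and hence by $\{1,\kappa_1\}$.

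If it does occur, then $j$ is determined by $x_{\gamma_0}$, and every $\beta\gamma$ is within $3\eta$ of $\tau-\rho_j$ or $\tau+\rho_j$. Then $\Gamma$ is $\varepsilon$-covered by $\{1,\kappa_j\}$. This proves (b).

*Step 5: closed-loop polynomials for (a).* Fix $j$, and write $\kappa=\kappa_j$ and $\chi=\chi_j+r_j$. By (8), the numbers $t_l\chi'(z_l)$ are integers. Since $\chi$ is real and odd, $\chi(z_l)$ is purely imaginary. We can therefore choose
$$
\xi_l\in2\log\kappa+2\pi\mathrm i\mathbb Z\quad\text{with}\quad \xi_l-n\chi(z_l)=O(1).
$$
The number $\xi_l'=\xi_l+2\pi\mathrm i\,t_l\chi'(z_l)$ lies in the same set. By (9), the errors $\xi_l-n\chi(z_l)$ and $\xi_l'-n\chi(z_l')$ differ by $O(1/n)$.

On the real span of $w^2,\dots,w^{4L+1}$, consider the real-linear map
$$
v\mapsto\Big(v(z_l),\ \frac{v(z_l')-v(z_l)}{z_l'-z_l}\Big)_{l}\in\mathbb C^{2L}.
$$
As $n\to\infty$, it tends to $v\mapsto(v(z_l),v'(z_l))_l$. This limit is an isomorphism, because an element of its kernel has double zeros at $0$ and at all $\pm z_l$. Hence this span contains polynomials $v_n$ with bounded coefficients such that
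$$
(n\chi+v_n)(z_l)=\xi_l,\qquad (n\chi+v_n)(z_l')=\xi_l'.\tag{11}
$$

We next replace $g=\exp(nr_j+v_n)$ by a polynomial. For large $n$, (8) gives $e^{-\theta n}\le|g|\le e^{\theta n}$ on $|w|\le2$. Let $g_0$ be the Taylor polynomial of $g$ of degree $\lfloor4\theta n\rfloor$. By Cauchy's estimates,
$$
\max_{\overline{\mathbb D}}|g-g_0|\le e^{\theta n}\,2^{-\lfloor4\theta n\rfloor}=o(e^{-\theta n}).
$$
Let $g_1$ be the Hermite interpolant of $g-g_0$ at the zeros of $w^2a(w)$. These are $4L+2$ nodes in $|w|\le3/4$, counted with multiplicity. Hermite's integral formula on the unit circle therefore gives $\max_{\overline{\mathbb D}}|g_1|=o(e^{-\theta n})$.

The real polynomial $Q=g_0+g_1$ thus has no zeros in $\overline{\mathbb D}$. It agrees with $g$ on $Z$, and $Q=1+O(w^2)$. Define
$$
f_1(w)=P_j(w)^{sn/2},\qquad f_2(w)=P_j(-w)^{sn/2}\,Q(w).
$$
These polynomials have no zeros in $\overline{\mathbb D}$. For large $n$, their degrees are at most $(1+s)n/2<d_1$. By (11) and conjugation,
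$$
f_2=\kappa^2f_1\ \text{ on }Z,\qquad f_1=1-n\rho_jw+O(w^2),\qquad f_2=1+n\rho_jw+O(w^2).\tag{12}
$$

*Step 6: the gain.* Put
$$
b_1=\frac{\kappa^2f_1-f_2-(\kappa^2-1)a_1a_2}{(\kappa^2-\kappa)\,w\,a},\qquad
b_2=\frac{f_2-\kappa f_1+(\kappa-1)a_1a_2}{(\kappa^2-\kappa)\,w^2}.
$$
By (12), the first numerator vanishes at $0$ and on $Z$. The second vanishes at $0$, and by (7) its derivative there is
$$
n\big((\kappa+1)\rho_j-(\kappa-1)\tau\big)=0 .
$$
Thus $b_1$ and $b_2$ are real polynomials, of degree less than $d_1$ for large $n$. Proposition 4 provides a gain with
$$
K(w)=\begin{bmatrix}-b_1&1\\-b_2&0\end{bmatrix},\qquad
F_K(w,\lambda)=a_1a_2+\lambda w\,a\,b_1+\lambda^2w^2b_2 .
$$
Substitution gives $F_K(\cdot,1)=f_1$ and $F_K(\cdot,\kappa)=f_2$, so the system is synchronizable for $\{1,\kappa_j\}$. One sufficiently large $n$ serves Step 4 and all $j$. Proposition 6(b) then proves (a). ∎

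**Proof of Theorem 8.** After scaling, assume that $\Lambda=\{\lambda_1<\dots<\lambda_\ell\}\subset(0,1)$. For $N\ge\ell$, let $\Phi(w,\lambda)$ be the polynomial of degree less than $\ell$ in $\lambda$ with
$$
\Phi(w,\lambda_j)=(1+\lambda_jw)^N,\qquad j=1,\dots,\ell .
$$
For $k<\ell$, its coefficient of $w^k$ is $\binom Nk\lambda^k$. Hence its coefficient of $\lambda^j$ is divisible by $w^j$, and
$$
a(w):=\Phi(w,0)=\sum_{j=1}^\ell\omega_j(1+\lambda_jw)^N=1+O(w^\ell),\tag{13}
$$
where $\omega_j=\prod_{l\ne j}(1-\lambda_j/\lambda_l)^{-1}\neq0$.

Take the system (2) with $a_1=a$ and $d_1=N$, and with $a_j=1$ and $d_j=1$ for $j\ge2$. Then $n=N+m-1\le2N$ and $\operatorname{tr}A=0$.

We first prove (a) and (c). Let $1\le r\le m$, and let $b_1,\dots,b_r$ be real polynomials of degree less than $N$. Let $K(w)$ have first column $(-b_1,\dots,-b_r,0,\dots,0)^\top$, entries $1$ in positions $(j,j+1)$ for $j<r$, and zeros elsewhere. In (3), add $(\lambda w)^{j-1}$ times row $j$ to row $1$, for $2\le j\le r$. This gives
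$$
F_K(w,\lambda)=a(w)+\sum_{j=1}^r(\lambda w)^jb_j(w).\tag{14}
$$
The last row of $K$ is zero if $r<m$.

The polynomial $\Phi$ has the form (14) with $r=\ell-1$, and it has no zeros in $\overline{\mathbb D}\times\Lambda$. If $|\Gamma|=r\le m$, then by (13) the polynomial
$$
1+(a(w)-1)\prod_{\gamma\in\Gamma}(1-\lambda/\gamma)
$$
also has the form (14), and it equals $1$ for $\lambda\in\Gamma$. Parts (a) and (c) now follow from Proposition 6(b) and (c).

Next, suppose that (b) fails for infinitely many $N$. For each of them there is a spectrum $\Gamma$ that is not $\varepsilon$-covered in either way. By Proposition 6(a), it has a synchronizing gain $K$ of rank less than $\ell$. Hence $F_K$ has degree less than $\ell$ in $\lambda$.

Let $\gamma_1=\min\Gamma$, and let $\gamma_{j+1}$ be the least element of $\Gamma$ exceeding $(1+\varepsilon)\gamma_j$. This produces at least $\ell$ elements, since otherwise they would $\varepsilon$-cover $\Gamma$. Lagrange interpolation gives
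$$
a(w)=\sum_{j=1}^\ell\tilde\omega_jF_K(w,\gamma_j),\qquad \tilde\omega_j=\prod_{l\ne j}(1-\gamma_j/\gamma_l)^{-1}.\tag{15}
$$
The weights are bounded, because the ratios $\gamma_j/\gamma_l$ stay away from $1$.

Put $t=-\operatorname{tr}(BK)/N$. By (1), we have $|t\gamma|\le2$ and
$$
F_K(\zeta/N,\gamma)=\exp\big(t\gamma\zeta+O(1/N)\big),
$$
uniformly for $\gamma\in\Gamma$ and bounded $\zeta$. Pass to a subsequence on which $t\gamma_j\to x_j$ and $\tilde\omega_j\to\omega_j^*$. Then (13) and (15) give
$$
\sum_{j=1}^\ell\omega_je^{\lambda_j\zeta}=\sum_{j=1}^\ell\omega_j^*e^{x_j\zeta}\qquad\text{for all }\zeta\in\mathbb C .
$$
Exponentials with distinct exponents are linearly independent, so $\{x_1,\dots,x_\ell\}=\Lambda$. Thus $t>0$ eventually, and $t\gamma_j\to\lambda_j$.

Since $\Gamma$ is not $\varepsilon$-covered by $\Lambda$, it contains some $\gamma_0$ with $|t\gamma_0-\lambda_j|>\varepsilon\lambda_j$ for all $j$. The ratios of distinct members of $\gamma_0,\gamma_2,\dots,\gamma_\ell$ also stay away from $1$. Repeating the argument with these nodes gives $t\gamma_0\to\lambda_1$ along a subsequence, a contradiction. Hence (b) holds for all large $N$. ∎

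## 4. Illustrative example

The integrality used in Step 4 is already visible in a single-input system. Take (2) with $m=1$, $n=20$ and
$$
a(w)=\tfrac18\big(9(1-0.9w)^{20}-(1+0.9w)^{20}\big).
$$
By Proposition 4, there is a gain with
$$
F_K(w,\lambda)=\tfrac{9-\lambda}8(1-0.9w)^{20}+\tfrac{\lambda-1}8(1+0.9w)^{20}.
$$
It places all closed-loop eigenvalues at $0.9$ for $\lambda=1$, and at $-0.9$ for $\lambda=9$. Hence the $21$ samples of Proposition 6(b) are informative for the star with nine nodes, whose eigenratio is $9$.

We claim that no network with eigenratio $\kappa\in[1.5,6]$ can be synchronized. Suppose that some gain $K$ works for $\gamma$ and $\kappa\gamma$, and put
$$
g(w)=\log\frac{F_K(w,\kappa\gamma)}{F_K(w,\gamma)} .
$$
By (1), the function $g$ is real and
$$
|g(w)-g'(0)w|\le\frac{20|w|^2}{1-|w|}.\tag{16}
$$

The polynomial $a$ vanishes at $w_j=\frac{10}9\tanh\big((\log9+2\pi\mathrm ij)/40\big)$ for $j=0,1$. Numerically,
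$$
w_0\approx0.06097,\qquad w_1\approx0.06250+0.17544\,\mathrm i .
$$
By (3), we have $e^{g}=\kappa$ at both points. Therefore $g(w_0)=\log\kappa$ and $\operatorname{Im}g(w_1)\in2\pi\mathbb Z$.

The right side of (16) is less than $0.08$ at $w_0$ and less than $0.86$ at $w_1$. With $h=\operatorname{Im}w_1/w_0\in(2.87,2.88)$, it follows that
$$
|\operatorname{Im}g(w_1)-h\log\kappa|<0.86+0.08h<1.1 .
$$
For $\kappa\in[1.5,6]$, we have $1.16<h\log\kappa<5.17$. Hence $0<\operatorname{Im}g(w_1)<2\pi$, a contradiction.

Thus no data from this system are informative for the stars with three to six nodes. The same holds for the four-node network of Li and Camlibel (2025), whose spectrum is $\{1,3,4\}$. Joining the leaves of the nine-node star into a cycle lowers the eigenratio to $9/(3-\sqrt2)\approx5.68$. These eight additional edges make synchronization by a common static gain impossible.

## 5. Conclusion

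For two-input systems on networks with two distinct nonzero eigenvalues, informativity can follow any finite pattern of eigenratios. For networks with more eigenvalues, none of them can be left out of the test of Li and Camlibel (2025). An exact criterion that is monotone in the eigenratio, or that checks only subsets of bounded size, therefore requires further assumptions on the system.

The results concern common static gains. We give no explicit bound on the order of the systems in Theorems 7 and 8, and the construction for Theorem 7 uses an exact common factor in its two channels. We leave open whether one input suffices in Theorem 7, and whether several spectra with $\ell\ge3$ elements can be prescribed at once.
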